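\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lb}{\overline{L}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A Characterization of Almost Injective Complex Phase Retrieval\\ via Rigidity Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of measurement vectors is almost injective if its intensities determine almost every signal up to a global phase. Fickus, Mixon, Nelson and Wang characterized such ensembles for real signals and left the complex case open. We solve the complex case by extending the rigidity viewpoint of Ni, Yue, Cheung and So from graphs to arbitrary ensembles. An ensemble in $\C^n$ is almost injective if and only if it satisfies a Laman-type count and none of the pieces obtained by cutting it along one-dimensional hinges is equivalent to a real ensemble or to a pair of orthonormal bases. Thus, once the count holds, complex conjugation and Pauli's ambiguity are the only obstructions to generic recovery. The criterion can be tested in deterministic polynomial time. We also show that an ensemble is almost injective exactly when PhaseLift succeeds on a non-empty open set of signals.
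\end{abstract}

\section{Introduction}
\subsection{Almost Injective Phase Retrieval}
Let $n\ge2$ and $E=\{1,\dots,M\}$. An \emph{ensemble} is a family $\Phi=\{\phi_e\}_{e\in E}$ of non-zero vectors spanning $\C^n$. Its intensity map is
\[
\mathcal A_\Phi(x)=\big(|\langle x,\phi_e\rangle|^2\big)_{e\in E},\qquad x\in\C^n .
\]
A \emph{twin} of $x$ is a signal that has the same intensities and is not of the form $e^{i\theta}x$. The ensemble is \emph{almost injective} if almost every signal has no twin.

A generic ensemble of $2n$ vectors is almost injective. The ensembles that arise in practice, however, are sparse, or built from Fourier matrices, or constrained in other ways, and a theorem about generic ensembles says nothing about them. We therefore ask: \emph{which ensembles are almost injective?}

\subsection{Related Work}
The sufficiency of $2n$ generic vectors is due to Balan et al.~\cite{BCE}. The necessity of $2n$ vectors was argued by Flammia et al.~\cite{FSC}, studied further in~\cite{HRWX}, and recently proved by Xu~\cite{Xu}. Fickus et al.~\cite{FMNW} characterized almost injectivity for real signals and stated the complex case as an open problem.

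Ni et al.~\cite{NYCS} observed that measuring $|x_j|$ and $|x_j-x_k|$ turns complex phase retrieval into sensor network localization in the plane. They used lateration graphs to design an almost injective ensemble of $3n-2$ vectors. They also noted that distances can never distinguish a signal from its conjugate, so that a non-real vector must be added. Once this is done, the ensemble is no longer a graph, and the theory of graph rigidity does not apply to it.

For graphs in the plane, that theory is complete. By the work of Hendrickson~\cite{Hen}, Connelly~\cite{Con}, and Jackson and Jord\'an~\cite{JJ}, a graph on at least four vertices is generically globally rigid if and only if it is redundantly rigid and $3$-connected. Gortler et al.~\cite{GHT} showed that global rigidity is a generic property in every dimension, and Gortler and Thurston~\cite{GT} showed that it is unchanged by complexification. Beyond graphs, the \emph{local} problem is understood. Bernstein~\cite{Ber} determined the algebraic matroid of the coordinatewise product of two linear spaces, and Antolini et al.~\cite{ADT} gave a second proof by the method of Lov\'asz and Yemini~\cite{LY}. Clarke et al.~\cite{CDG} used tropical geometry to count fibres of such products. These results depend only on matroids. Almost injectivity does not, since a generic real ensemble and a generic complex one have the same matroid.

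\subsection{Our Approach and Main Contributions}
Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition for almost injectivity that holds for every ensemble. It is the counterpart for phase retrieval of the Jackson--Jord\'an theorem. The count plays the role of redundant rigidity, and real pieces play the role of partial reflections. Pairs of orthonormal bases form a further obstruction.

The theorem has three kinds of consequences. First, almost injectivity can be decided in deterministic polynomial time. Second, it is equivalent to recovery on a set of positive measure, to generic uniqueness in the complexified problem, and to the success of PhaseLift on an open set. Third, we obtain complete answers for full spark ensembles and for samples of the $z$-transform.

The inductive graph constructions of~\cite{JJ} are not available for general ensembles. Instead, we complexify the problem and differentiate a hypothetical family of twins. This produces pairs of subspaces whose coordinatewise product is as small as possible. We analyze such pairs in the spirit of the linear Kneser and Vosper theorems~\cite{BSZ,MZ}, without assuming general position. One remaining case is settled by a theorem of Loewy on principal minors~\cite{Loe}. The use of mod~$2$ degrees and of fibres of the Gauss map follows~\cite{GHT}.

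\subsection{Organization}
Section~\ref{sec:rig} states the characterization and proves its necessity. Section~\ref{sec:pairs} develops the linear algebra needed for sufficiency, which is proved in Section~\ref{sec:suff}. Section~\ref{sec:cons} derives the consequences, and Section~\ref{sec:end} concludes.

We regard $\C^E$ as an algebra under coordinatewise multiplication, with identity $\one$. A \emph{unit} is a vector without zero entries. A set $F\subseteq E$ is \emph{proper} if $F\neq\emptyset,E$, and $\one_F$ is its indicator vector. For subspaces $X,Y\subseteq\C^E$, we write $XY$ for the span of all products, $X_F$ for the vectors of $X$ supported in $F$, and $X^\perp$ for the annihilator of $X$ under the \emph{bilinear} form $\sum_e a_eb_e$. We write $X\cong Y$ if $Y=gX$ for a unit $g$. For a partition $\Pi$ of $E$ into $k$ parts, $\C^\Pi$ is the algebra of vectors that are constant on each part, which we identify with $\C^k$. Inner products are linear in the first argument, and $(\cdot)^H$ is the Hermitian transpose. ``General'' means outside a proper algebraic subset.

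\section{Rigidity of Ensembles}\label{sec:rig}
\subsection{The Characterization}
For $F\subseteq E$, let $\Phi_F=\{\phi_e\}_{e\in F}$ and $r(F)=\dim\spn\Phi_F$.

\begin{defi}[Factor]
A partition $\{F_1,\dots,F_k\}$ of $E$ is \emph{hinged} if $\spn\Phi_{F_i}\cap\spn\Phi_{F_i^c}$ is a line $\C\psi_i$ for each $i$. If $\psi_1,\dots,\psi_k$ span a space of dimension at least two, then $\Psi=\{\psi_i\}_{i=1}^k$, regarded as an ensemble in that space, is a \emph{factor} of $\Phi$.
\end{defi}

If each vector of $\Phi$ lies in the span of the others, then the partition into singletons shows that $\Phi$ is a factor of itself. For the ensemble of a $2$-connected graph, the other factors come from separating pairs of vertices.

\begin{defi}[Real and Pauli Ensembles]
An ensemble in a $d$-dimensional space is \emph{real} if, after a linear change of coordinates and a rescaling of each vector, it lies in $\R^d$. It is \emph{Pauli} if it has $2d$ vectors and these operations turn it into two orthonormal bases of $\C^d$.
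\end{defi}

The second name refers to Pauli's question of whether the position and momentum distributions determine a state.

\begin{thm}[Characterization of Almost Injectivity]\label{thm:main}
An ensemble $\Phi$ in $\C^n$ is almost injective if and only if the following conditions hold.
\begin{enumerate}
\item[\rm(R)] Every partition of $E$ into $k\ge2$ parts satisfies $\sum_{i=1}^k\big(2r(F_i)-1\big)\ge 2n$.
\item[\rm(F)] No factor of $\Phi$ is real or Pauli.
\end{enumerate}
If either condition fails, then almost every signal has a twin.
\end{thm}

For the partition into singletons, (R) is the known bound $M\ge2n$.

\subsection{Ensembles as Subspaces}
We work with the $n$-dimensional space $L=L_\Phi=\{(\langle x,\phi_e\rangle)_{e\in E}:x\in\C^n\}$. In any subspace of $\C^E$, a twin of $u$ is a vector of that subspace with the same moduli as $u$ that is not a multiple of $u$.

For a subspace $X$, put
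\[
\kappa_X(F)=\dim X-\dim X_F-\dim X_{F^c}.
\]
Thus $\kappa_L(F)=r(F)+r(F^c)-n$. We call $X$ \emph{full} if it contains a unit, and \emph{connected} if moreover $\kappa_X(F)\ge1$ for all proper $F$. The latter says that $\one_FX\not\subseteq X$. A \emph{$2$-separation} is a set $F$ with $|F|,|F^c|\ge2$ and $\kappa_X(F)\le1$. A connected space without $2$-separations is \emph{$3$-connected}. Condition (R) implies that $L$ is connected.

A subspace is \emph{idempotent-free} if it contains no $\one_F$ with $F$ proper. An idempotent-free space containing $\one$ is connected. Conversely, if $X$ is connected, then $X/u$ is idempotent-free for general $u\in X$.

\begin{lem}\label{lem:types}
Suppose that $L$ is connected. If $\Lb\cong L$, then $\Phi$ is real. If $\Lb\cong L^\perp$, then $\Phi$ is Pauli.
\end{lem}
\begin{proof}
If $\Lb=gL$, then $|g|^2L=L$. Hence $|g|$ is constant, and we may assume $|g|=\one$. If $h^2=g$, then $hL$ is closed under conjugation and so has a real basis.

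If $\Lb=gL^\perp$, then $M=2n$ and $\sum_e g_e^{-1}\bar a_eb_e=0$ for all $a,b\in L$. The same holds with $\bar g$ in place of $g$, and hence with a real unit $\sigma$ in place of $g^{-1}$. The non-degenerate form $\sum_e\sigma_e|z_e|^2$ has an $n$-dimensional isotropic subspace, so $\sigma$ has $n$ entries of each sign. Therefore $|\sigma|^{1/2}L$ is the graph of a unitary matrix.
\end{proof}

For a unit $u\in L$ and a partition $\Pi=\{F_1,\dots,F_k\}$, define
\[
L_\Pi(u)=(L/u)\cap\C^\Pi .
\]
This is the space of ways to rescale the parts of $u$ separately while staying in $L$. Being proportional to $u$ on $F_i$ imposes $r(F_i)-1$ linear conditions on $L$, so
\begin{equation}\label{eq:dimred}
\dim L_\Pi(u)\ge n-\sum_{i=1}^k\big(r(F_i)-1\big).
\end{equation}
Suppose that $\Pi$ is hinged with factor $\Psi$. Summing a linear dependence of $\Phi$ over each part gives a linear dependence of $\Psi$, and every dependence of $\Psi$ arises in this way. Hence, if $u$ corresponds to a general signal $x$, then
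\begin{equation}\label{eq:factor}
L_\Pi(u)=L_\Psi\big/\big(\langle x,\psi_i\rangle\big)_{i=1}^k\ \cong\ L_\Psi .
\end{equation}

\subsection{Necessity}
\begin{lem}\label{lem:twins}
Let $N\subseteq\C^k$ have dimension $d\ge2$. Suppose that $hN$ is closed under conjugation for some unit $h$, or that the vectors $|z|^2$, $z\in N$, span a space of dimension at most $2d-1$. Then the vectors that have a twin are dense in $N$.
\end{lem}
\begin{proof}
In the first case, $\overline{hz}/h$ is a twin of almost every $z$. In the second case, $z\mapsto|z|^2/\|z\|^2$ defines a smooth map from the closed $(2d-2)$-manifold $\mathbb P(N)$ to $\R^{2d-2}$. It is not surjective, so its mod~$2$ degree is zero. Suppose that a non-empty open set consists of points without twins. Its image is open by invariance of domain, so it contains a regular value. This value has exactly one preimage, a contradiction.
\end{proof}

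Suppose that (R) fails for $\Pi$. By~\eqref{eq:dimred}, $d=\dim L_\Pi(u)\ge(k+1)/2$, so $d\ge2$ and $k\le2d-1$. Hence Lemma~\ref{lem:twins} applies to $L_\Pi(u)$. If (F) fails, then it applies by~\eqref{eq:factor}, because the intensities in two orthonormal bases have equal sums. In both cases a general $u\in L$ is a limit of vectors of $uL_\Pi(u)$ that have twins. The set of signals without twins is thus a semialgebraic set with empty interior, so it is null. This proves the necessity and the last sentence of Theorem~\ref{thm:main}.

\section{Subspaces with Small Products}\label{sec:pairs}
\subsection{Transversality and Chains}
Part (ii) of the next lemma is a case of Kneser's theorem for codes~\cite{MZ}. We also need the tangential version (i).

\begin{lem}[Transversality]\label{lem:trans}
Let $X$ and $Y$ be full subspaces.
\begin{enumerate}
\item[\rm(i)] Suppose that $\one\in Y$, and let $u\in X$ be a unit that maximizes $\dim(Y+X/u)$. If $Y+X/u$ is idempotent-free, then $Y\cap(X/u)=\C\one$.
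\item[\rm(ii)] If $XY$ is connected, then $\dim XY\ge\dim X+\dim Y-1$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $Q=Y+X/u$ and suppose that $\dim(Y\cap X/u)\ge2$. Near $u$, the map $z\mapsto\log(z/u)$ from $X$ to $\C^E/Y$ has constant rank. Its fibre through $u$ has dimension at least two, and the image of its differential is constant along this fibre. Hence the units $z\in X$ with $X/z\subseteq Q$ form, modulo scalars, a closed subvariety of positive dimension in an affine variety.

Such a subvariety is not complete. So there is an analytic arc $z(s)=\sum_{j\ge0}s^jz_j$ in $X$ that consists of such units for small $s\neq0$, where $z_0$ is neither zero nor a unit. Let $m$ be the largest order of vanishing of a coordinate of $z(s)$, and let $F$ be the proper set on which it is attained. Then $\big(\sum_{j\ge m}s^jz_j\big)/z(s)$ lies in $Q$ and tends to $\one_F$, a contradiction.

(ii) For general $(a,b)\in X\times Y$ we have $\one_Fab\notin XY$ for all proper $F$. Thus $X/a+Y/b\subseteq XY/(ab)$ is idempotent-free, and (i) applies.
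\end{proof}

For $\xi\in\C^E$, put $X^\xi=\{a\in X:\xi a\in X\}$. The \emph{growth} of $X$ under $\xi$ is
\[
\dim(X+\xi X)-\dim X=\dim X-\dim X^\xi .
\]
A $\xi$-invariant space is the direct sum of its parts supported on the level sets of $\xi$. If the growth is one, then either the hyperplane $X^\xi$ is $\xi$-invariant, or $X=X^\xi+\xi X^\xi$. In the second case we call $X$ a \emph{$\xi$-chain}.

We say that $X$ is \emph{polynomial in $\xi$} if $\xi$ has distinct entries and $X=g\cdot\spn\{\one,\xi,\dots,\xi^{d-1}\}$ for a unit $g$. These spaces are the generalized Reed--Solomon codes. We use the standard facts that the class is closed under products and non-zero annihilators, and is unchanged when $\xi$ is replaced by a M\"obius transform of $\xi$ with finite entries.

\begin{lem}\label{lem:chain}
Suppose that $X$ is full and has growth at most one under $\xi$.
\begin{enumerate}
\item[\rm(i)] Every level set $F$ of $\xi$ satisfies $\kappa_X(F)\le1$.
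\item[\rm(ii)] If $\xi$ has distinct entries and $X$ contains no coordinate vector, then $X$ is polynomial in $\xi$.
\item[\rm(iii)] If $X$ is a $\xi$-chain, then $(\lambda,a)\mapsto(\xi-\lambda)a$ is a dominant map from $\C\times X^\xi$ to $X$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $\xi=\lambda$ on $F$, then multiplication by $\xi-\lambda$ maps $X^\xi$ into $X_{F^c}$, and its kernel lies in $X_F$.

(ii) Put $X_0=X$ and $X_{j+1}=X_j^\xi$. Multiplication by $\xi$ embeds $X_j/X_{j+1}$ in $X_{j-1}/X_j$, so each step lowers the dimension by at most one. With $d=\dim X$, we obtain $g\neq0$ such that $g,\xi g,\dots,\xi^{d-1}g\in X$. If these vectors were dependent, they would span an invariant space, which would contain a coordinate vector. So they form a basis, and $g$ is a unit.

(iii) When $\lambda$ is not an entry of $\xi$, the space $(\xi-\lambda)X^\xi$ is a hyperplane of $X$. Any two of these hyperplanes span $X$, so they are all distinct.
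\end{proof}

\subsection{Critical Pairs}
We call $(X,Y)$ a \emph{critical pair} if $X\cap Y=\C\one$, $XY=X+Y$, and $Q=X+Y$ is idempotent-free.

Such a pair extends to a symmetric triple. Take a general $\omega\in Q^\perp$ and write $\omega(z)=\sum_e\omega_ez_e$. Then $\omega(\one_F)\neq0$ for all proper $F$, so $\ker\omega$ is idempotent-free. Put $Y^*=Q^\perp/\omega$, which lies in $\ker\omega$. Lemma~\ref{lem:trans}(i) gives $Q\cap Y^*=\C\one$. By counting dimensions,
\begin{equation}\label{eq:triple}
\ker\omega/\C\one=X/\C\one\oplus Y/\C\one\oplus Y^*/\C\one,\qquad \omega(XYY^*)=0 .
\end{equation}
A second dimension count shows that, for every ordering $Z_1,Z_2,Z_3$ of $X,Y,Y^*$,
\begin{equation}\label{eq:prod}
Z_1Z_2=Z_1+Z_2=\{z:\omega(zZ_3)=0\}.
\end{equation}
Call a space $Z$ \emph{$\Pi$-split} if $Z=\C\one+\sum_{F\in\Pi}Z_F$.

\begin{lem}[Structure of Critical Pairs]\label{lem:crit}
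Let $(X,Y)$ be a critical pair such that $X,Y,Y^*$ all have dimension at least two. Then one of the following holds.
\begin{enumerate}
\item[\rm(a)] There is a non-constant $\xi\in X$ such that $X$ and $Y$ are $\xi$-chains.
\item[\rm(b)] There are an ordering $Z,Z'$ of $Y,Y^*$ and a partition $\Pi$ with a part of size at least two such that $Z$ is $\Pi$-split, $\dim(X\cap\C^\Pi)\ge2$, and
\[
\dim(X\cap\C^\Pi)+\dim(Z'\cap\C^\Pi)\ge|\Pi| .
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $b$ in $Y$ or in $Y^*$, let $S_b$ be the operator on $X/\C\one$ that multiplies by $b$ and then takes the $X$-component in~\eqref{eq:triple}. Let $b\in Y$ and $c\in Y^*$, and write $bc=b'+c'$ with $b'\in Y$, $c'\in Y^*$. For $a\in X$, we compute the $X$-components of $b(ca)$, $c(ba)$ and $(bc)a$ using~\eqref{eq:prod}. This gives
\[
S_bS_c=S_cS_b=S_{b'}+S_{c'} .
\]
Take a minimal non-zero subspace invariant under all these operators. Since the two families commute, it is a tensor product on which $S_b=\beta_b\otimes I$ and $S_c=I\otimes\gamma_c$. Modulo scalar operators in each tensor factor, the displayed relation reads $\beta_b\otimes\gamma_c=0$. Hence one of the two families acts on the subspace by scalars.

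We thus have $Z\in\{Y,Y^*\}$, a functional $\chi$ on $Z$, and a non-constant $\xi\in X$ such that $(z-\chi(z))\xi\in Z$ for all $z\in Z$. So $Z$ has growth at most one under $\xi$. None of the three spaces has growth zero, because each is idempotent-free and contains $\one$.

Suppose that $Z$ is a $\xi$-chain, and let $Z_1$ be either of the other two spaces. Then $Z^\xi(Z_1+\xi Z_1)=ZZ_1=Z+Z_1$, so $Z_1$ has growth one by Lemma~\ref{lem:trans}(ii). The hyperplane $X^\xi$ contains $\one$ and so is not invariant. Therefore either (a) holds, or one of $Y,Y^*$ has a $\xi$-invariant hyperplane. The latter is also true if $Z$ is not a chain.

Now let $Z$ denote a space in $\{Y,Y^*\}$ with an invariant hyperplane $Z_0$, and let $Z'$ be the other one. The algebra $\{z:zZ_0\subseteq Z_0\}$ equals $\C^\Pi$ for a partition $\Pi$, and it contains $\xi$. Since $Z$ is idempotent-free, $\one\notin Z_0$ and $Z_0=\bigoplus_{F\in\Pi}Z_F$. Some $Z_F$ is non-zero, and then $|F|\ge2$.

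Let $z\in\C^\Pi\cap\ker\omega$. Then $\omega(zZ)=0$, so $z=a+b$ with $a\in X$ and $b\in Z'$. For $F\in\Pi$ and $y\in Z_F$ we have
\[
ay=zy-by\in(Z+X)\cap(Z+Z')=Z ,
\]
so $ay\in Z_F$. Thus $a\in\C^\Pi$, and then $b\in\C^\Pi$. The spaces $X\cap\C^\Pi$ and $Z'\cap\C^\Pi$ therefore span a space of dimension $|\Pi|-1$. They meet in $\C\one$, which gives (b).
\end{proof}

The next lemma turns alternative (b) into a separation.

\begin{lem}\label{lem:pole}
Let $U$ be connected, let $\Pi$ have a part of size at least two, and let $u\in U$ be a unit that minimizes $\dim U_\Pi(u)$. Let $\omega\in\C^E$ satisfy $\omega(\one_F)\neq0$ for $F\in\Pi$. Suppose that a subspace $N^*\subseteq\C^\Pi$ satisfies $\omega(N^*U/u)=0$, and that
\[
\dim U_\Pi(u)\ge\max\{2,\ |\Pi|-\dim N^*\}.
\]
Then $U$ has a $2$-separation.
\end{lem}
\begin{proof}
Define $\pi:U\to\C^\Pi$ by $\pi_F(l)=\omega(\one_Fl/u)/\omega(\one_F)$. Then $\pi(u)=\one$, and the image of $\pi$ lies in $N=\{a\in\C^\Pi:\omega(aN^*)=0\}$, which has dimension $|\Pi|-\dim N^*$.

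Suppose that $l$ and $\pi(l)$ are units. For $a\in U_\Pi(l)$ we have $a\pi(l)=\pi(al)\in N$. Comparing dimensions gives $U_\Pi(l)=N/\pi(l)$. As $\one\in N$, we conclude that $l/\pi(l)\in U$ for general $l\in U$.

Fix $F\in\Pi$ with $|F|\ge2$, and let $G$ be the union of the parts $F'$ with $\pi_{F'}=\pi_F$. Since $\pi(u)=\one$, no other $\pi_{F'}$ is proportional to $\pi_F$. Multiply $l/\pi(l)$ by $\pi_F(l)$ and let $l$ tend to a general point of $\ker\pi_F$. This shows that $\one_Gl\in U$ for all $l\in\ker\pi_F$. Hence $\kappa_U(G)\le1$.

Finally, $U_\Pi(u)=N=\pi(U)$ contains a non-constant vector, and this vector is constant on $G$. Hence $U_{G^c}\neq0$. Since $U$ is connected, $|G^c|\ge2$.
\end{proof}

\begin{cor}\label{cor:vosper}
In Lemma~\ref{lem:crit}, suppose that $X=U/u$, where $U$ is $3$-connected and $u$ minimizes $\dim U_\Pi(u)$ for every $\Pi$. Then there is $\xi\in X$ such that $X$, $Y$ and $X+Y$ are polynomial in $\xi$.
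\end{cor}
\begin{proof}
Lemma~\ref{lem:pole} with $N^*=Z'\cap\C^\Pi$ excludes (b). In case (a), $\xi$ takes at least three values because $X$ is idempotent-free. By Lemma~\ref{lem:chain}(i), a level set of size at least two would be a $2$-separation. So $\xi$ has distinct entries, and Lemma~\ref{lem:chain}(ii) applies.
\end{proof}

\subsection{Families of Polynomial Spaces}
\begin{lem}\label{lem:family}
Let $U$ be a subspace and $W\subseteq\C^E$ an irreducible variety of dimension $2c+1$. Suppose that, for general $t\in W$, the space $U^t$ is polynomial in $t$ of dimension $f=\dim U-c\ge2$, that $U+tU\neq\C^E$, and that $(T_tW)U^t$ is connected. Then $c\le1$.
\end{lem}
\begin{proof}
The space $U+tU$ has dimension $f+2c$. It is full and differs from $\C^E$, so it is not $t$-invariant. Therefore
\[
\mathcal R=\{(l_0,l_1,l_2)\in U^3:\ l_2-2tl_1+t^2l_0=0\}
\]
has dimension at most $3(f+c)-(f+2c+1)=2f+c-1$. Define $\rho$ on $\mathcal R$ by $\rho(l_0,l_1,l_2)=l_1-tl_0$. Its kernel is isomorphic to $U'=(U^t)^t$, which has dimension $f-1$. So $\dim\rho(\mathcal R)\le f+c$.

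Let $h\in U'$ and $\delta\in T_tW$. Extend $h$ to a local section of the bundle $t\mapsto(U^t)^t$, and differentiate $h,th,t^2h\in U$ in the direction $\delta$. The three derivatives form an element of $\mathcal R$ whose image under $\rho$ is $\delta h$. Thus $\rho(\mathcal R)\supseteq(T_tW)U'$.

Since $U^t=U'+tU'$, an idempotent that preserves $(T_tW)U'$ also preserves $(T_tW)U^t$. So $(T_tW)U'$ is connected, and Lemma~\ref{lem:trans}(ii) gives $f+c\ge2c+f-1$.
\end{proof}

\section{A Rigidity-Theoretic Proof of Sufficiency}\label{sec:suff}
\subsection{The Complexified Problem}
We replace $u\bar u$ by $uv$, where $u\in L$ and $v\in\Lb$ vary independently. An \emph{ambiguity} at a pair of units $(u,v)$ is a non-constant unit $t$ such that
\[
tu\in L\qquad\text{and}\qquad v/t\in\Lb .
\]
A twin $tu$ of $u$ gives an ambiguity at $(u,\bar u)$. Let $H$ be the Zariski closure of $\{uv:u\in L,\,v\in\Lb\}$, and put
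\[
T=T(u,v)=L/u+\Lb/v .
\]

Let $\K$ be a countable algebraically closed subfield of $\C$ over which $L$ and $\Lb$ are defined. A point of an irreducible $\K$-variety is \emph{generic} if it lies in no proper $\K$-subvariety. At a generic pair, the tangent space of $H$ is $uvT$. We use the following standard facts freely.
\begin{itemize}
\item A constructible property over $\K$ that holds at one generic point holds on a dense open set containing all generic points.
\item If an irreducible subvariety contains a generic point of the ambient variety, then all of its points outside countably many proper closed subsets are generic too. Hence ranks that vary along it take their general values at that point.
\item The pair $(u,\bar u)$ is generic for almost every $u\in L$. We call it a \emph{real} generic pair.
\end{itemize}
By the last fact, sufficiency in Theorem~\ref{thm:main} follows from the next theorem.

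\begin{thm}\label{thm:suff}
Suppose that {\rm(R)} holds and that generic pairs have an ambiguity. Then $\Phi$ has a real or Pauli factor $\Psi$ with at least four vectors such that $L_\Psi$ is $3$-connected.
\end{thm}

The proof has three stages, carried out in Lemmas~\ref{lem:s1}, \ref{lem:s2} and~\ref{lem:s3}. It uses the following published results.
\begin{description}
\item[Bernstein \cite{Ber,ADT}.] Let $L_1,L_2\in\{L,\Lb\}$, and let $(u,v)\in L_1\times L_2$ be generic. The projection of $L_1/u+L_2/v$ to $\C^F$ has dimension $\min\sum_i(2r(F_i)-1)$, where the minimum is over all partitions of $F$. This is the rank function of the matroid in which $F$ is independent when $|F'|\le2r(F')-1$ for all non-empty $F'\subseteq F$. We call it the \emph{rigidity matroid}.
\item[Orlik--Solomon \cite{OS}.] The linear relations among wedge products of the forms $d\log(u_e/u_{e'})$ on $\mathbb P(L)$ depend only on the matroid of $\Phi$.
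\item[Edmonds \cite{Edm}.] The convex hull of the common bases of two matroids is the intersection of their base polytopes.
\item[Linearity of contact loci \cite{Zak}.] For an irreducible complex projective variety, the closure of a general fibre of the Gauss map is a linear space. So is the contact locus of a general tangent hyperplane.
\item[Loewy \cite{Loe}.] Let $J$ be an irreducible square matrix of order at least four. Suppose that $\rank J[F,F^c]\ge2$ or $\rank J[F^c,F]\ge2$ whenever $|F|,|F^c|\ge2$. If $J'$ has the same principal minors as $J$, then $J'$ or its transpose is diagonally similar to $J$.
\end{description}

\subsection{Stage 1: Using the Count}
By the rank formula, (R) holds if and only if the rigidity matroid is connected and has rank $2n-1$.

\begin{lem}\label{lem:s1}
If {\rm(R)} holds, then $T$ is idempotent-free at generic pairs.
\end{lem}
\begin{proof}
Suppose that $\one_F\in T$ with $F$ proper. Some circuit of the rigidity matroid meets both $F$ and $F^c$. After projecting to this circuit, we may assume that $M=2n$ and that $|G|<2r(G)$ for all proper $G$.

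By the Orlik--Solomon theorem, the Pl\"ucker vectors of the spaces $(L/u)/\C\one$ have the same linear span as those of the spaces $(\Lb/v)/\C\one$. Indeed, the annihilator of each span is the space of relations among the logarithmic forms of top degree. The condition $\one_F\in T$ says that the wedge product of $\one_F$ with the two Pl\"ucker vectors vanishes, and this condition is bilinear. Since $\dim(L/u+L/u')=2n-1$, it follows that $\one_F\in L/u+L/u'$ for generic $(u,u')\in L\times L$.

Let the columns of $\mathbf L$ and $\mathbf L'$ be bases of $L$ and $L^\perp$, and define
\begin{equation}\label{eq:p}
p_L(t)=\det\big(\mathbf L'^{T}\diag(t)\,\mathbf L\big).
\end{equation}
This polynomial is homogeneous and multi-affine, and it vanishes exactly when $L^t\neq0$. By the Cauchy--Binet formula, its monomials are the common bases of the matroid of $\Phi$ and its dual. The point $\frac12\one$ is interior to both base polytopes within the hyperplane of coordinate sum $n$. By Edmonds' theorem, the Newton polytope of $p_L$ has dimension $2n-1$. So $p_L$ is not homogeneous in any proper set of variables. In particular it is irreducible, since its factors would be homogeneous in disjoint sets of variables.

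The closure of the set of ratios $t=u'/u$ has tangent space $t(L/u+L/u')$, so it is the hypersurface $p_L=0$. The vector field $\one_Ft$ is tangent to it. Hence $p_L$ divides $\sum_{e\in F}t_e\,\partial p_L/\partial t_e$, and $p_L$ is homogeneous in the variables of $F$. This is a contradiction.
\end{proof}

\subsection{Stage 2: Ambiguities with Distinct Entries}
\begin{lem}\label{lem:s2}
Let $L\subseteq\C^E$ be a full subspace. Suppose that, at generic pairs, $T$ is idempotent-free, ambiguities exist, and every ambiguity has distinct entries. Then $|E|\ge4$, the space $L$ is $3$-connected, and $\Lb\cong L$ or $\Lb\cong L^\perp$.
\end{lem}
\begin{proof}
Write $n=\dim L$ and $M=|E|$. Let $t$ be an ambiguity at a generic pair $(u,v)$, and put
\[
A=L/u,\qquad B=\Lb/v,\qquad A'=t^{-1}A,\qquad B'=tB .
\]
By Lemma~\ref{lem:trans}(i), $A\cap B=\C\one$. Thus $\dim T=2n-1$ and $M\ge2n\ge4$. The pairs $(u,v)$ and $(tu,v/t)$ lie over the same generic point of $H$, so
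\[
A+B=A'+B'=T .
\]

\emph{Step 1: the family of ambiguities.}
Near $(u,v,t)$, the triples consisting of a pair and an ambiguity form a manifold of dimension $2n+1$, being the fibre product of two submersions onto $H$. Let $\mathcal Z$ be the irreducible component through this point. After multiplying $t$ by a scalar, which affects nothing below, the point is generic in $\mathcal Z$. In terms of the logarithmic derivatives of $u,v,tu,v/t$, the tangent space of $\mathcal Z$ is
\begin{equation}\label{eq:TZ}
\{(a,b,a',b')\in A\times B\times A'\times B':\ a+b=a'+b'\}.
\end{equation}
Put
\[
N_1=A\cap A',\quad N_2=B\cap B',\quad P_1=A+A',\quad P_2=B+B',\quad V=P_1\cap P_2 .
\]
Let $W$ be the closure of the image of $\mathcal Z$ under the projection to $t$. The logarithmic derivative of $t$ is $a'-a=b-b'$, so $T_tW=tV$.

The vector $t$ is an ambiguity at every pair of units in $uN_1\times vN_2=L^t\times(\Lb\cap t\Lb)$. These triples form an irreducible family through our point, so they lie in $\mathcal Z$. As $V$ depends only on $t$, Lemma~\ref{lem:trans}(i) gives $V\cap N_i=\C\one$.

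Next, extend $l\in L^t$ to a local section over $W$. Differentiating $l,tl\in L$ gives $(T_tW)l\subseteq L+tL$. Thus $VN_1\subseteq P_1$, and likewise $VN_2\subseteq P_2$.

Write $\dim N_i=n-c_i$, so that $\dim P_i=n+c_i$. From $P_1+P_2=T$ we get $\dim V=c_1+c_2+1$. The inclusions $V+N_i\subseteq P_i$ now force $c_1=c_2$, and they are equalities. With $c=c_1$ and $f=n-c$, we have shown that
\begin{equation}\label{eq:NV}
\dim W=2c+1,\qquad \dim N_i=f,\qquad (N_i,V)\text{ is a critical pair with sum }P_i .
\end{equation}

We also record a way to construct ambiguities. Let $U_1\subseteq L$ and $U_2\subseteq\Lb$ be $\xi$-chains such that $U_1\times U_2$ contains a generic pair. By Lemma~\ref{lem:chain}(iii), the pair
\begin{equation}\label{eq:flip}
\big((\xi-\lambda)a,\ (\xi-\mu)b\big),\qquad a\in U_1^\xi,\quad b\in U_2^\xi,
\end{equation}
is generic for almost all $(\lambda,\mu,a,b)$. It has the ambiguity $(\xi-\mu)/(\xi-\lambda)$, which we call a \emph{flip}. This is the exchange of zeros familiar from Fourier phase retrieval.

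\medskip
\emph{Step 2: there are no common separations.}
Suppose that $\one,t\in X\subseteq A$ and $\one,t^{-1}\in Y\subseteq B$. We claim that $X$ and $Y$ have no common $2$-separation $F$.

Otherwise $X_F+X_{F^c}$ is a hyperplane of $X$ that does not contain $\one$, so $\one_F(t-\lambda)\in A$ for some scalar $\lambda$. Similarly, $\one_F(t^{-1}-\mu)\in B$ for some $\mu$. Then
\[
(1-\lambda\mu)\one_F=\one_F(\one-\lambda t^{-1})+\lambda\one_F(t^{-1}-\mu)\in A'+B\subseteq T,
\]
so $\lambda\mu=1$. The vector equal to $t$ on $F$ and to $\lambda$ on $F^c$ is therefore an ambiguity with a repeated entry. This proves the claim.

At a real generic pair, $B=\overline A$. Hence $L$ is $3$-connected.

\medskip
\emph{Step 3: large stress kernels.}
Define
\[
K_1=\{a\in A:aB\subseteq T\},\qquad K_2=\{b\in B:bA\subseteq T\}.
\]
These are the analogues of the shared stress kernel of~\cite{GHT}. We have $\one,t\in K_1$ and $\one,t^{-1}\in K_2$. At a real generic pair, $K_2=\overline{K_1}$. So at all generic pairs both have the same dimension $s\ge2$, and $K_1$ is $3$-connected by Step~2.

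For $(a,b)\in A\times B$ near $(\one,\one)$, the tangent space of $H$ at $uvab$ is $uv(aB+bA)$. It equals $uvT$ exactly when $(a,b)\in K_1\times K_2$. The fibre of the Gauss map is linear, so $\dim K_1K_2\le2s-1$. Hence $(K_1,K_2)$ is a critical pair. Note that $uK_1$ and $vK_2$ do not change when $(u,v)$ is replaced by another generic pair in $uK_1\times vK_2$.

If $K_1+K_2$ is a hyperplane of $\C^E$, then $2s=M\ge2n$. So $s=n$ and $AB$ is a hyperplane whose normal vector is a unit. This gives $\Lb\cong L^\perp$.

Suppose instead that $K_1+K_2$ has codimension at least two and that $s\ge3$. By Corollary~\ref{cor:vosper}, $uK_1$ and $vK_2$ are polynomial in some $\xi$. Replace $(u,v,t)$ by a generic pair~\eqref{eq:flip} and its flip, and use the notation of Step~1 for this new triple. Now $t$ is a M\"obius transform of $\xi$, so $uK_1=g\cdot\spn\{\one,t,\dots,t^{s-1}\}$.

Both $u$ and $tu$ lie in this space, and $s<M$. Hence $u=g\,q(t)$ with $\deg q\le s-2$. Since $s\ge3$, we have $f\ge2$ and can factor $u=(\alpha+\beta t)h$ with $h\in(L^t)^t$. Such a factorization then exists at every generic point of $\mathcal Z$, and hence for almost every $u\in L^t$. Vectors of this form make up a set of dimension at most $\dim(L^t)^t+1$. So $L^t$ has growth at most one under $t$, and it is polynomial in $t$ by Lemma~\ref{lem:chain}(ii).

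By~\eqref{eq:NV}, Lemma~\ref{lem:family} applies to $U=L$ and gives $c\le1$. Both $L$ and $\Lb$ have growth $c$ under $t$, so both are polynomial in $t$. Thus $\Lb\cong L$.

From now on we assume $s=2$. Any ambiguity $t'$ at $(u,v)$ then satisfies $t'\in\spn\{\one,t\}$ and $1/t'\in\spn\{\one,t^{-1}\}$. As $t$ takes more than two values, $t'$ is a multiple of $t$. Thus \emph{the ambiguity at a generic pair is unique up to a scalar.}

\medskip
\emph{Step 4: we have $f=1$.}
Work at a real generic pair. Then $1/\bar t$ is also an ambiguity, so $|t|$ is constant by uniqueness. Consequently $N_2=\overline{N_1}$ and $P_2=\overline{P_1}$.

Suppose that $f\ge2$. The space $V$ contains $\one,t,t^{-1}$, and $P_1$ has codimension $M-2n+f\ge2$. So Lemma~\ref{lem:crit} applies to $(X,Y)=(N_1,V)$. There are three possibilities.

In case (a), $V^\xi(N_2+\xi N_2)=VN_2=P_2$, so $N_2$ has growth one under $\xi$ by Lemma~\ref{lem:trans}(ii). If $N_2^\xi$ were invariant, then $N_2$ would be split along the level sets of $\xi$, and so would its conjugate $N_1$. Since $\xi\in N_1$, this would put a proper idempotent in $N_1$. So $N_1$ and $N_2$ are both $\xi$-chains. Consider a generic pair $(u_1,v_1)\in uN_1\times vN_2$ of the form~\eqref{eq:flip}. Its flip keeps $u_1$ inside $uN_1$, and it is a multiple of $t$ by uniqueness. Hence $tN_1\subseteq N_1$, which is impossible for an idempotent-free space containing $\one$.

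In case (b) with $Z=V$, put $N^*=Y^*\cap\C^\Pi$. Since $A\subseteq P_1$, we have $\omega(N^*A)=0$. Also $L_\Pi(u)\supseteq N_1\cap\C^\Pi$. Lemma~\ref{lem:pole} gives a $2$-separation of $L$, contrary to Step~2.

In case (b) with $Z=Y^*$, the space $Y^*$ is $\Pi$-split. By~\eqref{eq:prod}, $P_1$ contains $\C^\Pi\cap\ker\omega$. So $P_1\cap\C^\Pi$ is a hyperplane of $\C^\Pi$, and so is its conjugate $P_2\cap\C^\Pi$. Both lie in $T\cap\C^\Pi\neq\C^\Pi$, so they are equal. Then $N_1\cap\C^\Pi\subseteq N_1\cap V=\C\one$, contrary to (b).

Hence $f=1$. In particular, $P_1=P_2=V=T$ and $\dim W=2n-1$.

\medskip
\emph{Step 5: the case $M>2n$.}
Put $g=tu/v$ and
\[
D=A\cap B',\qquad U=uD=L\cap g\Lb,\qquad S=A+B',\qquad \Gamma=S\cap t^{-1}S .
\]
Let $d=\dim D$, and note that $\one,t\in D$. If $d=n$, then $L=g\Lb$ and we are done. Suppose that $d<n$.

We have $\dim S=2n-d$ and $S+t^{-1}S=T$, so $\dim\Gamma=2(n-d)+1$. The logarithmic derivative of $g$ is $a-b'=a'-b$. By~\eqref{eq:TZ}, the image of $\mathcal Z$ under $g$ has tangent space $g\Gamma$. Differentiating sections of $L\cap g\Lb$ as in Step~1 gives $\Gamma D\subseteq S$.

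For independent units $u_1,u_2\in U$, the pair $(u_1,u_2/g)$ has the ambiguity $u_2/u_1$. These triples form an irreducible family through our point, so they lie in $\mathcal Z$, and they all have the same $g$. Thus $u$ can be moved freely in $U$ while $\Gamma$ stays fixed. Lemma~\ref{lem:trans}(i) gives $\Gamma\cap D=\C\one$, so $(D,\Gamma)$ is a critical pair with sum $S$.

By Step~2, applied to $D$ and $t^{-1}D$, the space $U$ is $3$-connected. Corollary~\ref{cor:vosper} shows that $D$ and $S$ are polynomial in some $\xi\in D$. Take $u_1=(\xi-\lambda)a$ and $u_2=(\xi-\mu)b$ with $a,b\in U^\xi$. For almost all choices, uniqueness makes the flip at $(u_1,u_2/g)$ a multiple of $u_2/u_1$, so $a$ and $b$ are proportional. Hence $d=2$, and $\xi$ is an affine function of $t$.

It follows that $T=S+t^{-1}S$ is polynomial in $t$. So is
\[
(L^\perp)^t=(L+tL)^\perp=(tuT)^\perp ,
\]
which has dimension $M-2n+1=\dim L^\perp-c\ge2$. We check the other hypotheses of Lemma~\ref{lem:family} for $L^\perp$. Both $L^\perp+tL^\perp$ and $(T_tW)(L^\perp)^t$ annihilate $u$. If $\one_F$ preserved the latter space, then $\one_Ftu$ would annihilate $(tuT)^\perp$, so that $\one_F\in T$. The latter space is therefore connected. The lemma gives $n-1=c\le1$, contrary to $2\le d<n$.

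\medskip
\emph{Step 6: the case $M=2n$.}
Now $W$ is a hypersurface. Its tangent space $tT$ contains no coordinate vector, so its irreducible equation involves every variable. The multi-affine polynomials $p_L$ and $p_{\Lb}$ of~\eqref{eq:p} vanish on $W$. They are non-zero: at our point $t$ each of the two matrices has corank one, and its left and right kernels correspond to units, so the gradient of its determinant is non-zero. Hence both polynomials are constant multiples of the equation of $W$.

Choose a monomial of this equation. Its support $I$ and the complement $I^c$ are both bases. So $L$ and $\Lb$ are the graphs of invertible matrices $R_1,R_2:\C^I\to\C^{I^c}$. Put
\[
J_i=\begin{pmatrix}0&R_i^{-1}\\ R_i&0\end{pmatrix}.
\]
Let $t'$ and $t''$ be the diagonal matrices formed from the entries of $t$ in $I$ and $I^c$. Then
\[
\det(t'')\,\det\big(\diag(t',t''^{-1})+J_i\big)=\det(R_i)^{-1}\det(R_it'-t''R_i),
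\]
and the right side is a constant multiple of $p_L$. So the polynomials $\det(\diag(z)+J_i)$ are proportional and irreducible. They have the same leading term, so they are equal. Thus $J_1$ and $J_2$ have the same principal minors, and $J_1$ is irreducible.

For every $F\subseteq E$,
\[
\kappa_L(F)=\rank R_1[F\cap I^c,\,I\setminus F]+\rank R_1[I^c\setminus F,\,F\cap I].
\]
The same formula holds for $R_1^{-1}$ with $I$ and $I^c$ exchanged. Adding the two gives
\[
\rank J_1[F,F^c]+\rank J_1[F^c,F]=2\kappa_L(F),
\]
which is at least four when $|F|,|F^c|\ge2$. By Loewy's theorem, $R_2$ or $R_2^{-T}$ is obtained from $R_1$ by scaling rows and columns. In the first case $\Lb\cong L$. In the second case $\Lb\cong L^\perp$, because $\Lb^\perp$ is the graph of $-R_2^{-T}$.
\end{proof}

\subsection{Stage 3: Locating the Hinges}
\begin{lem}\label{lem:s3}
Let $L$ be connected and let $\Pi$ have $k\ge4$ parts. Suppose that there is a $3$-connected space $N\subseteq\C^k$ with $L_\Pi(u)\cong N$ for general $u\in L$. Then $\Pi$ is hinged.
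\end{lem}
\begin{proof}
Let $L_0=\{l\in\C^E:Nl\subseteq L\}$. For general $u$ we have $L_\Pi(u)=N/h$, where $h\in N$ because $\one\in L_\Pi(u)$. Then $u/h\in L_0$. So multiplication $N\times L_0\to L$ is dominant.

At a general point $(h,l)$, put $X=N/h$ and $Y=L_0/l$. Dominance gives $X+Y=L/(hl)$. This space contains $XY$ and is idempotent-free. By Lemma~\ref{lem:trans}(i), $(X,Y)$ is a critical pair, and $Y^*\cong L^\perp$.

Fix $F\in\Pi$. The space $X_{F^c}$ is connected as a subspace of $\C^{F^c}$. Indeed, it comes from contracting one element of a $3$-connected matroid with at least four elements, and such a contraction is connected~\cite{Oxl}.

Let $z\in\ker\omega$ be supported in $F$. The vectors of $X$ are constant on $F$, so $\omega(zX)=0$. By~\eqref{eq:prod}, $z=b+b^*$ with $b\in Y$ and $b^*\in Y^*$. For $a\in X_{F^c}$,
\[
ab=-ab^*\in(X+Y)\cap(X+Y^*)=X .
\]
So $b$ preserves $X_{F^c}$, and it equals a constant $\beta$ on $F^c$. Then $z=(b-\beta)+(b^*+\beta)$, and both terms are supported in $F$. This proves
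\[
\dim L_F+\dim(L^\perp)_F\ge|F|-1 .
\]
The left side equals $\big(n-r(F^c)\big)+\big(|F|-r(F)\big)$. Hence $\kappa_L(F)\le1$, with equality because $L$ is connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Take a real generic pair $(u,\bar u)$ and an ambiguity with as few level sets as possible. Let $\Pi$ be its partition into level sets, let $k=|\Pi|$, and put $N=L_\Pi(u)\subseteq\C^k$. Then $\dim N\ge2$.

We check the hypotheses of Lemma~\ref{lem:s2} for $N$, after enlarging $\K$ by the entries of $u$ and $\bar u$. If $(a,b)$ is generic in $N\times\overline N$, then $(au,b\bar u)$ is generic in $L\times\Lb$ over the original field. So $N/a+\overline N/b\subseteq T(au,b\bar u)$ is idempotent-free by Lemma~\ref{lem:s1}. The ambiguities at $(a,b)$ are exactly the ambiguities at $(au,b\bar u)$ that lie in $\C^\Pi$. These exist, and they have $k$ distinct values by the choice of $\Pi$.

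Therefore $k\ge4$, the space $N$ is $3$-connected, and $\overline N\cong N$ or $\overline N\cong N^\perp$. In other words, one of the constructible conditions
\[
\Lb_\Pi(v)\cong L_\Pi(u),\qquad \Lb_\Pi(v)\cong L_\Pi(u)^\perp
\]
holds at a generic pair, and hence on a dense open set containing it. Fixing $v=\bar u$, we find that $L_\Pi(u')\cong N$ for general $u'\in L$. By Lemma~\ref{lem:s3}, $\Pi$ is hinged. Its factor satisfies $L_\Psi\cong N$ by~\eqref{eq:factor}, and it is real or Pauli by Lemma~\ref{lem:types}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Complex-Valued Measurements, Convex Recovery and Testing}\label{sec:cons}
\subsection{Equivalent Forms of Almost Injectivity}
We say that \emph{PhaseLift}~\cite{CSV} succeeds at $x$ if $xx^H$ is the only positive semidefinite matrix $X$ with $\phi_e^HX\phi_e=|\langle x,\phi_e\rangle|^2$ for all $e$. This corresponds to the universal rigidity used in~\cite{NYCS}. Conditions (ii), (iii) and (iv) below are the analogues of the theorems for graphs in~\cite{GHT}, \cite{GT} and~\cite{CGT}, respectively.

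\begin{thm}\label{thm:equiv}
For every ensemble $\Phi$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\Phi$ is almost injective.
\item[\rm(ii)] The signals without twins form a set of positive measure.
\item[\rm(iii)] For almost every $(x,y)$, the complex numbers $\langle x,\phi_e\rangle\langle\phi_e,y\rangle$ determine $xy^H$ among matrices of rank one.
\item[\rm(iv)] PhaseLift succeeds on a non-empty open set of signals.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Leftrightarrow$(ii). Condition (iii) says that generic pairs have no ambiguity. It implies (i), and the converse follows from Theorems~\ref{thm:main} and~\ref{thm:suff}. Clearly (iv) implies (ii).

Assume (i), so that $\dim H=2n-1<M$. A \emph{stress} at $u$ is a vector $\sigma\in\R^E$ that annihilates $u\Lb+\bar uL$. Equivalently, $u$ lies in the kernel $K$ of the Hermitian form $\sum_e\sigma_e|l_e|^2$ on $L$. The pairs $(u\bar u,\sigma)$ are Zariski dense in the conormal variety of $H$, which has dimension $M$. Choose a generic one, with $(u,\bar u)$ generic.

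The contact locus of $\sigma$ is linear. Near $u\bar u$ it consists of the products $ab$ with $a\in K$ and $b\in\overline K$. So $\dim K\overline K=2\dim K-1$. If $\dim K\ge2$, then Lemma~\ref{lem:twins} gives vectors with twins arbitrarily close to $u$. This is impossible, since there are no ambiguities on an open set containing $(u,\bar u)$. Hence $\dim K=1$, and the dual variety $H^\vee$ is a hypersurface.

This hypersurface lies in the zero set of $\delta(\sigma)=\det\sum_e\sigma_e\phi_e\phi_e^H$. The polynomial $\delta$ is homogeneous and multi-affine, and its monomials are the bases of $\Phi$. It is irreducible because $L$ is connected. Thus $H^\vee=\{\delta=0\}$.

The boundary of the open cone $\{\sigma\in\R^E:\sum_e\sigma_e\phi_e\phi_e^H\succ0\}$ has real dimension $M-1$, so it contains a generic point $\sigma$ of $H^\vee$. The form of this $\sigma$ is positive semidefinite. By genericity, its kernel is spanned by one vector $u$, and $\dim(u\Lb+\bar uL)=2n-1$. The space of stresses therefore varies continuously near $u$. So every nearby signal $x$ has a stress $\sigma'$ for which $\Omega=\sum_e\sigma'_e\phi_e\phi_e^H$ is positive semidefinite with kernel $\C x$. Any feasible $X$ satisfies $\operatorname{tr}(\Omega X)=x^H\Omega x=0$. Hence $X$ is a multiple of $xx^H$, and the measurements force $X=xx^H$.
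\end{proof}

\begin{cor}
If $\Phi$ is almost injective and $0<\varepsilon<1$, then there is an invertible matrix $G$ such that PhaseLift with the ensemble $\{G\phi_e\}$ recovers a standard complex Gaussian signal with probability at least $1-\varepsilon$. The least number of measurements with which this probability can be attained is $2n$.
\end{cor}
\begin{proof}
Let $x_0\ne0$ lie in the open set of (iv), and put $G=I+\tau x_0x_0^H$ with $\tau>0$. PhaseLift succeeds at $x$ for the new ensemble exactly when it succeeds at $Gx$ for $\Phi$. As $\tau\to\infty$, the line $\C Gx$ tends to $\C x_0$ for almost every $x$. Almost injective ensembles of size $2n$ exist, and the lower bound follows from (ii) and (R).
\end{proof}

\subsection{Testing and Examples}
\begin{cor}
Almost injectivity of an ensemble with entries in $\mathbb Q(i)$ can be decided in deterministic polynomial time.
\end{cor}
\begin{proof}
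The rank function of the rigidity matroid can be computed in polynomial time~\cite{ADT}. Its connectivity can be read from the fundamental circuits of one basis. This decides (R).

If (R) holds, then by Theorem~\ref{thm:suff} it suffices to examine the $3$-connected factors with at least four vectors. These are nodes of the canonical decomposition of the matroid of $\Phi$ into $2$-sums~\cite{CE,Oxl}. The decomposition has $O(M)$ nodes, each of which defines a hinged partition, and it can be computed in polynomial time~\cite{BC}. For each factor $\Psi$ we test whether $g\overline{L_\Psi}=L_\Psi$ or $g\overline{L_\Psi}=L_\Psi^\perp$ for some unit $g$. Each test amounts to comparing dimensions, solving a linear system for $g$, and checking that no coordinate vanishes on the whole solution space.
\end{proof}

An ensemble has \emph{full spark} if any $n$ of its vectors are independent.

\begin{cor}\label{cor:spark}
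A full spark ensemble is almost injective if and only if $M\ge2n$ and it is neither real nor Pauli.
\end{cor}
\begin{proof}
Let $M\ge2n$. If some part of a partition has at least $n$ elements, then it contributes $2n-1$ to (R), and any other part contributes at least one. Otherwise the sum is $\sum_i(2|F_i|-1)\ge M$. So (R) holds. The space $L$ is $3$-connected, so $\Phi$ is its only factor.
\end{proof}

\begin{cor}
Let $z_1,\dots,z_M\in\C$ be distinct. The values $\big|\sum_{j=0}^{n-1}x_jz_e^{\,j}\big|$ determine almost every $x\in\C^n$ up to phase if and only if $M\ge2n$ and the points $z_e$ do not all lie on one circle or line.
\end{cor}
\begin{proof}
The ensemble has full spark, and we may assume $M\ge2n$. Both $L$ and $L^\perp$ are polynomial in $z$, so the ensemble is real whenever it is Pauli. Since $M\ge n+2$, its vectors lie on a unique rational normal curve. Hence $\Lb\cong L$ if and only if one M\"obius transformation sends every $z_e$ to $\bar z_e$. This means that the points lie on a circle or line. Now apply Corollary~\ref{cor:spark}.
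\end{proof}

For example, let $n\ge3$ and $0<\varrho<1$. The moduli of the length-$n$ discrete Fourier transforms of $(x_j)$ and $(\varrho^jx_j)$ determine almost every signal. This is a Fourier design with the minimum number of measurements.

\section{Conclusion}\label{sec:end}
We characterized the complex ensembles whose intensities determine almost every signal. Beyond a rigidity count, the only obstructions are real and Pauli factors, and the criterion can be tested in polynomial time. The result concerns uniqueness, and it does not give an efficient decoder for every almost injective ensemble. In particular, we do not know how many intensity measurements PhaseLift needs in order to succeed at \emph{almost every} signal. The answer lies between $2n$ and $3n-2$, where the upper bound comes from measuring all $|x_j|$ together with $|x_1+x_j|$ and $|x_1+ix_j|$ for $j\ge2$.

\begin{thebibliography}{99}
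\bibitem{ADT} D.~Antolini, S.~Dewar, S.~Tanigawa. Dilworth truncations and Hadamard products of linear spaces. arXiv:2508.04798 (2025).
\bibitem{BSZ} C.~Bachoc, O.~Serra, G.~Z\'emor. An analogue of Vosper's theorem for extension fields. Math. Proc. Cambridge Philos. Soc. 163 (2017).
\bibitem{BCE} R.~Balan, P.~Casazza, D.~Edidin. On signal reconstruction without phase. Appl. Comput. Harmon. Anal. 20 (2006).
\bibitem{Ber} D.~I.~Bernstein. Generic symmetry-forced infinitesimal rigidity: translations and rotations. SIAM J. Appl. Algebra Geom. 6 (2022).
\bibitem{BC} R.~E.~Bixby, W.~H.~Cunningham. Matroids, graphs, and 3-connectivity. In: Graph Theory and Related Topics. Academic Press (1979).
\bibitem{CSV} E.~J.~Cand\`es, T.~Strohmer, V.~Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. Comm. Pure Appl. Math. 66 (2013).
\bibitem{CDG} O.~Clarke, S.~Dewar, M.~Gallet, G.~Grasegger, D.~Green Tripp, B.~Smith. Counting fibres of the Hadamard product using Bergman fans. arXiv:2511.22646 (2025).
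\bibitem{Con} R.~Connelly. Generic global rigidity. Discrete Comput. Geom. 33 (2005).
\bibitem{CGT} R.~Connelly, S.~J.~Gortler, L.~Theran. Generically globally rigid graphs have generic universally rigid frameworks. Combinatorica 40 (2020).
\bibitem{CE} W.~H.~Cunningham, J.~Edmonds. A combinatorial decomposition theory. Canad. J. Math. 32 (1980).
\bibitem{Edm} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications. Gordon and Breach (1970).
\bibitem{FMNW} M.~Fickus, D.~G.~Mixon, A.~A.~Nelson, Y.~Wang. Phase retrieval from very few measurements. Linear Algebra Appl. 449 (2014).
\bibitem{FSC} S.~T.~Flammia, A.~Silberfarb, C.~M.~Caves. Minimal informationally complete measurements for pure states. Found. Phys. 35 (2005).
\bibitem{GHT} S.~J.~Gortler, A.~D.~Healy, D.~P.~Thurston. Characterizing generic global rigidity. Amer. J. Math. 132 (2010).
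\bibitem{GT} S.~J.~Gortler, D.~P.~Thurston. Generic global rigidity in complex and pseudo-Euclidean spaces. In: Rigidity and Symmetry. Springer (2014).
\bibitem{Hen} B.~Hendrickson. Conditions for unique graph realizations. SIAM J. Comput. 21 (1992).
\bibitem{HRWX} M.~Huang, Y.~Rong, Y.~Wang, Z.~Xu. Almost everywhere generalized phase retrieval. Appl. Comput. Harmon. Anal. 50 (2021).
\bibitem{JJ} B.~Jackson, T.~Jord\'an. Connected rigidity matroids and unique realizations of graphs. J. Combin. Theory Ser. B 94 (2005).
\bibitem{Loe} R.~Loewy. Principal minors and diagonal similarity of matrices. Linear Algebra Appl. 78 (1986).
\bibitem{LY} L.~Lov\'asz, Y.~Yemini. On generic rigidity in the plane. SIAM J. Algebraic Discrete Methods 3 (1982).
\bibitem{MZ} D.~Mirandola, G.~Z\'emor. Critical pairs for the product Singleton bound. IEEE Trans. Inform. Theory 61 (2015).
\bibitem{NYCS} S.~X.-Y.~Ni, M.-C.~Yue, K.-F.~Cheung, A.~M.-C.~So. Phase retrieval via sensor network localization. arXiv:1803.07818 (2018).
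\bibitem{OS} P.~Orlik, L.~Solomon. Combinatorics and topology of complements of hyperplanes. Invent. Math. 56 (1980).
\bibitem{Oxl} J.~Oxley. Matroid Theory, 2nd edn. Oxford University Press (2011).
\bibitem{Xu} Z.~Xu. The minimum number of measurements for almost-everywhere complex phase retrieval. arXiv:2608.15003 (2026).
\bibitem{Zak} F.~L.~Zak. Tangents and Secants of Algebraic Varieties. American Mathematical Society (1993).
\end{thebibliography}

\end{document}
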